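\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Online Job Scheduling with Redundancy and Checkpointing: \\ A Double-Counting Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Xu, de Veciana, Lau and Zhou studied online scheduling in a cluster where a job may run as several checkpointed copies on machines of fluctuating speed. Their model replaces the service delivered between checkpoints by its mean, and limits the speed of a machine to $\Delta$ times its average. Their main theorem states that, for fixed $\Delta$, the SRPT+R algorithm is $(1+\epsilon)$-speed $O(\frac1\epsilon)$-competitive for total flowtime. We prove this theorem, in the same model and with the smaller ratio $1+\frac{1+\Delta}{\epsilon}$, by estimating a single sum over pairs of jobs from above and from below. Each estimate takes a few lines, and the proof needs no linear program, potential function or busy-period argument. The case $\Delta=1$ shows that ordinary SRPT on identical machines is $(1+\epsilon)$-speed $(1+\frac2\epsilon)$-competitive. Counting over pairs also proves their two theorems on multitasking clusters with about half the speed: for fixed $\Delta$ and $0<\epsilon\le1$, Fair+R is $(2+\epsilon)$-speed $O(\frac1\epsilon)$-competitive and LAPS+R($\beta$) is $(1+\beta+\epsilon)$-speed $O(\frac1{\beta\epsilon})$-competitive.
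\end{abstract}
\begin{IEEEkeywords}
Online Scheduling, Redundancy, SRPT, Resource Augmentation, Double Counting
\end{IEEEkeywords}
}

\maketitle

\section{Introduction}

\IEEEPARstart{A}{job} in a computing cluster can be late because it waits behind other jobs, or because its machine happens to be slow. The classical remedy for the first problem is to serve the jobs with the Shortest Remaining Processing Time (SRPT). A common remedy for the second is to run several copies of a job \cite{DG}.

Xu, de Veciana, Lau and Zhou \cite{XVLZ} combined the two remedies. In their model, a checkpoint advances all copies of a job to the state of the leading copy, and the progress made between checkpoints is represented by its mean. Their algorithm SRPT+R follows SRPT and fills any spare machines with redundant copies. They show that with speed $1+\epsilon$ its total flowtime is at most $(1+\frac1\epsilon)(1+2\Delta)$ times that of an optimal unit-speed schedule, where $\Delta$ is the ratio of peak to mean machine speed. Their proof compares SRPT+R with plain SRPT, relaxes the scheduling problem, and fits a solution to the Lagrangian dual of the relaxation. It requires a three-case feasibility check and an exact formula for the residual cost of SRPT.

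When machine speeds do not fluctuate, this is the theorem of Fox and Moseley \cite{FM} that SRPT is $(1+\epsilon)$-speed $O(\frac1\epsilon)$-competitive on identical machines. Their potential-function proof is the simplest earlier one that we know of, even for this special case.

This paper gives a direct proof. For every pair of jobs, record the smaller of their two remaining sizes at the moment the second one arrives. Let $W$ be the sum of these numbers. Under SRPT+R, a waiting job uses up $W$ through each of the $M$ jobs in service, so $W$ bounds the total waiting time. On the other hand, either the algorithm finishes the older job of a pair first, or the optimal schedule finishes the newer one first. In both cases, the number recorded for the pair is covered by work that one schedule performs while a job is active in the other. This bounds $W$ by the two flowtimes, and the theorem follows.

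\subsection*{Our Results}
All results are for the mean-service model of \cite{XVLZ}, which is restated in Section~\ref{sec:model}. As in that paper, $O(\cdot)$ hides a dependence on $\Delta$, but none on the number of machines or on the jobs.
\begin{itemize}
\item \textit{A Short Proof.} SRPT+R is $(1+\epsilon)$-speed $(1+\frac{1+\Delta}{\epsilon})$-competitive for every $\epsilon>0$ (Theorem~\ref{thm:srpt}). This is the main theorem of \cite{XVLZ}, with a smaller constant.
\item \textit{The Classical Case.} For $\Delta=1$ the same proof gives the ratio $1+\frac2\epsilon$ for SRPT. This is below the ratio $\frac4\epsilon$ of \cite{FM} when $\epsilon<2$.
\item \textit{Less Speed for Multitasking.} The speeds $4+\epsilon$ and $2+2\beta+2\epsilon$ used in \cite{XVLZ} for Fair+R and LAPS+R($\beta$) can be lowered to $2+\epsilon$ and $1+\beta+\epsilon$ (Theorems~\ref{thm:fair} and~\ref{thm:laps}).
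\end{itemize}

Section~\ref{sec:related} discusses earlier proofs and the ideas we take from them. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:srpt} proves the main theorem. Section~\ref{sec:multi}, which the main proof does not use, treats multitasking. Section~\ref{sec:conclusion} concludes. No proof relies on a cited result.

\section{Related Work}
\label{sec:related}
On two or more identical machines, no online algorithm has a constant competitive ratio for total flowtime \cite{LR}. This motivates the resource augmentation analysis of Kalyanasundaram and Pruhs \cite{KP}. Phillips \textit{et al.} \cite{PSTW} showed that SRPT with speed $2-\frac1M$ is $1$-competitive, and Torng and McCullough \cite{TM} obtained the ratio $1/\delta$ at every speed $\delta\ge2-\frac1M$.

The closest earlier proof is that of Fox and Moseley \cite{FM}. For each job, they track the volume of work that SRPT will finish no later than that job, together with a related volume in the optimal schedule. A busy-period argument bounds the difference of the two volumes. The volumes then enter a potential function, whose changes are examined at arrivals, at completions and in between. The two charges in our Lemma~\ref{lem:upper} have counterparts in their running condition and their completion condition. By making the charges directly on pairs of jobs, we remove the volumes, the lemma comparing them, and the potential function. The comparison with the optimal schedule then uses no property of SRPT at all.

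Sums of pairwise minima are familiar in scheduling. Motwani, Phillips and Torng \cite{MPT} analyzed Round Robin through pairwise delays. On one machine, the terms of $W$ created by an arrival add up to the waiting time that this arrival adds to the SRPT schedule. Increments of this kind are the dual variables of Anand, Garg and Kumar \cite{AGK}, and also those of \cite{XVLZ}. Related expressions underlie the potential functions of Chadha \textit{et al.} \cite{CGKM}, which Chen, Im and Petety \cite{CIP} recast in terms of residual cost. They also underlie the speed-scaling potentials of Bansal, Chan and Pruhs \cite{BCP} and of Vaze and Nair \cite{VN}. Our argument can be viewed as a static form of these potentials. What we add is the two-sided estimate of $W$ on $M$ machines, with or without redundancy.

For jobs with speedup curves, Edmonds \cite{E} showed that speed $2+\epsilon$ suffices for equal sharing, and Edmonds and Pruhs \cite{EP} showed that speed $1+\beta+\epsilon$ suffices for LAPS. Section~\ref{sec:multi} recovers these speeds for the algorithms of \cite{XVLZ}. Our proof for LAPS+R($\beta$) is a pairwise version of the rank-based potential argument in \cite{EP}.

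\section{System Model}
\label{sec:model}
We use the model of \cite{XVLZ}. There are $M$ machines and $N$ jobs. Job $j$ arrives at time $a_j\ge0$ with $p_j>0$ units of work. We number the jobs so that $a_1\le\dots\le a_N$, and call $j$ \emph{newer} than $i$ if $j>i$. A job that completes at time $c_j$ has flowtime $f_j=c_j-a_j$ and is \emph{active} during $[a_j,c_j)$. Preemption and migration are allowed.

The machines have identically distributed service processes with stationary increments. The service $S_m(\ell)$ that machine $m$ delivers in an interval of length $\ell$ has mean $\ell$ and lies in $[0,\Delta\ell]$ almost surely. In particular, $\Delta\ge1$.

\subsection{Service without Multitasking}
Between two consecutive checkpoints, a job holds a fixed number $r$ of machines, and it keeps the progress of its best copy. At most $M$ machines are held at any time.

\begin{assumption}[Mean service \cite{XVLZ}]
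\label{ass:mean}
In a checkpoint interval of length $\ell$, a job on $r\ge1$ machines advances by
\[
g(r,\ell)=\mathbb E\Big[\max_{1\le m\le r}S_m(\ell)\Big],
\]
and a job on no machine advances by $g(0,\ell)=0$.
\end{assumption}

\begin{lemma}
\label{lem:g}
For $r\ge1$, we have $\ell\le g(r,\ell)\le\min\{r,\Delta\}\,\ell$.
\end{lemma}
\begin{proof}
The maximum is at least $S_1(\ell)$, and is at most both $\sum_{m\le r}S_m(\ell)$ and $\Delta\ell$. Take expectations.
\end{proof}

A schedule of speed $\delta$ multiplies all progress by $\delta$. As in \cite{XVLZ}, we spread the progress evenly over each checkpoint interval, so that job $j$ is processed there at rate $h_j(t)=\delta g(r,\ell)/\ell$. The rate is zero when the job is not active. The remaining work at time $t\ge a_j$ is
\[
p_j(t)=p_j-\int_{a_j}^t h_j(\tau)\,d\tau .
\]
This function is continuous and nonincreasing, and it vanishes from $c_j$ onward.

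\subsection{Service with Multitasking}
With multitasking, a job holds a share $x\in(0,1]$ of each of its $r$ machines, and its rate is $h_j(t)=\delta x\,g(r,\ell)/\ell$. The products $xr$ sum to at most $M$ over the jobs. The previous model is the case $x=1$.

In both models, Lemma~\ref{lem:g} shows that a job in service has rate at least $\delta x$, with equality if $r=1$. It also gives
\begin{equation}
\label{eq:rates}
\sum_j h_j(t)\le\delta M,\qquad h_j(t)\le\delta\Delta .
\end{equation}

\subsection{Performance Metrics}
Let $n(t)$ be the number of jobs active under the online algorithm, and put
\[
F=\sum_j f_j=\int_0^\infty n(t)\,dt,\qquad P=\sum_j p_j .
\]
We write $c_j^*$ and $f_j^*$ for the completion times and flowtimes of an optimal unit-speed schedule, and $\OPT=\sum_j f_j^*$. An algorithm is \emph{$\delta$-speed $c$-competitive} if, at speed $\delta$, it achieves $F\le c\cdot\OPT$ on every input.

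The only fact we use about the optimal schedule is \eqref{eq:rates} with $\delta=1$. That schedule may therefore use redundancy and may checkpoint at any time. The second inequality in \eqref{eq:rates} gives $p_j\le\Delta f_j^*$, so
\begin{equation}
\label{eq:P}
P\le\Delta\cdot\OPT .
\end{equation}

The three algorithms below checkpoint all jobs and reassign the machines at every arrival and departure, and at no other time. We call the interval between two consecutive such events a \emph{phase}. Within a phase, $n(t)$ and all the rates of the algorithm are constant.

\section{Analysis in a Non-Multitasking Cluster}
\label{sec:srpt}

\subsection{SRPT+R and its performance guarantee}
At the start of a phase with $n\ge1$ active jobs, SRPT+R acts as follows, breaking ties arbitrarily.
\begin{itemize}
\item If $n\ge M$, the $M$ jobs with the least remaining work receive one machine each, and the others wait.
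\item If $n<M$, every job receives $\lfloor M/n\rfloor$ machines, and the job with the least remaining work also receives those left over.
\end{itemize}

\begin{theorem}
\label{thm:srpt}
Under Assumption~\ref{ass:mean}, for every $\epsilon>0$, SRPT+R with speed $1+\epsilon$ satisfies
\[
F\le\frac{(1+\epsilon)\OPT+P}{\epsilon}\le\Big(1+\frac{1+\Delta}{\epsilon}\Big)\OPT .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:srpt}}
Let $\delta=1+\epsilon$. With $p_i(t)$ denoting remaining work under the algorithm, define
\[
w_{ij}=\min\{p_i(a_j),\,p_j\}\quad(i<j),\qquad W=\sum_{i<j}w_{ij}.
\]

\begin{lemma}
\label{lem:upper}
For any schedule of speed $\delta$,
\[
W\le MF+\delta M\cdot\OPT .
\]
\end{lemma}
\begin{proof}
Split the pairs $i<j$ into two classes.

If $c_j^*\le c_i$, the optimal schedule does all the work $p_j\ge w_{ij}$ of job $j$ within $[a_i,c_i]$. It does at most $Mf_i$ work in that interval. So for each fixed $i$, these pairs contribute at most $Mf_i$.

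If $c_i<c_j^*$, the algorithm does all the remaining work $p_i(a_j)\ge w_{ij}$ of job $i$ within $[a_j,c_j^*]$. It does at most $\delta Mf_j^*$ work in that interval. So for each fixed $j$, these pairs contribute at most $\delta Mf_j^*$.

Sum the first bound over $i$ and the second over $j$.
\end{proof}

\begin{lemma}
\label{lem:lower}
For SRPT+R with speed $\delta$,
\[
W\ge\delta M\int_0^\infty(n(t)-M)^+\,dt,
\]
where $u^+=\max\{u,0\}$.
\end{lemma}
\begin{proof}
For $i<j$, the function $\min\{p_i(t),p_j(t)\}$ is nonincreasing on $[a_j,\infty)$ and goes from $w_{ij}$ to $0$. Hence $W$ is the total decrease of these minima.

In a phase with $n>M$, there are $M(n-M)$ pairs consisting of a served job and a waiting job. In each, the served job begins with no more work than the waiting job and is processed at rate $\delta$. So the minimum of each such pair falls at rate $\delta$ throughout the phase.
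\end{proof}

At any time, SRPT+R serves $\min\{n(t),M\}$ jobs, each at rate at least $\delta$. Since the total work is $P$,
\begin{equation}
\label{eq:work}
\delta\int_0^\infty\min\{n(t),M\}\,dt\le P .
\end{equation}
Write $n=(n-M)^+ +\min\{n,M\}$. Then Lemma~\ref{lem:lower}, inequality \eqref{eq:work} and Lemma~\ref{lem:upper} give
\begin{equation}
\label{eq:final}
\delta F\le\frac WM+P\le F+\delta\cdot\OPT+P .
\end{equation}
Subtract $F$, divide by $\epsilon$, and apply \eqref{eq:P}. \qed

\begin{remark}
When $\Delta=1$, extra copies have no effect and SRPT+R is SRPT. Every preemptive unit-speed schedule on $M$ identical machines satisfies \eqref{eq:rates} with $\delta=\Delta=1$. Thus SRPT is $(1+\epsilon)$-speed $(1+\frac2\epsilon)$-competitive.
\end{remark}

\begin{remark}
The ratio in Theorem~\ref{thm:srpt} is below that of \cite{XVLZ} for all $\epsilon>0$, and is at most $(2+\Delta)/\epsilon$ for $\epsilon\le1$. A bound of the form $C/\epsilon$ also holds for arbitrarily large $\epsilon$. Put $\sigma=1+\epsilon/2$, and split the pairs in Lemma~\ref{lem:upper} according to whether $a_j+f_j^*/\sigma\le c_i$. If so, then $c_j^*\le a_j+\sigma(c_i-a_j)\le a_i+\sigma f_i$, and the first charge becomes $\sigma Mf_i$. If not, the second charge becomes $\delta Mf_j^*/\sigma\le2Mf_j^*$. Now \eqref{eq:final} reads $\delta F\le\sigma F+2\,\OPT+P$, so $F\le\frac{4+2\Delta}{\epsilon}\OPT$ for every $\epsilon>0$.
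\end{remark}

\section{Analysis in a Multitasking Cluster}
\label{sec:multi}

\subsection{Fair+R and its performance guarantee}
In a phase with $n\ge M$, let $k=\lfloor n/M\rfloor$. Fair+R serves the $kM$ newest active jobs, each with a share $1/k$ of one machine. In a phase with $1\le n<M$, every job receives $\lfloor M/n\rfloor$ whole machines, and the newest also receives those left over.

\begin{theorem}
\label{thm:fair}
Under Assumption~\ref{ass:mean}, for every $\epsilon>0$, Fair+R with speed $2+\epsilon$ satisfies
\[
F\le\Big(2+\frac{4+\Delta}{\epsilon}\Big)\OPT .
\]
\end{theorem}

Replacing $\epsilon$ by $2+\epsilon$ recovers the guarantee of \cite{XVLZ} at speed $4+\epsilon$.

\subsection{Proof of Theorem~\ref{thm:fair}}
Let $\delta=2+\epsilon$. Lemma~\ref{lem:upper} applies unchanged. So does \eqref{eq:work}, because Fair+R works at total rate at least $\delta\min\{n,M\}$. Only the count in Lemma~\ref{lem:lower} is different.

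In a phase with $n>M$, the minimum of each pair of served jobs falls at rate $\delta/k$. Together these minima fall at rate
\[
\binom{kM}{2}\frac\delta k=\frac{\delta M}{2}(kM-1)\ge\frac{\delta M}{2}(n-M).
\]
Hence $W\ge\frac{\delta M}{2}\int_0^\infty(n(t)-M)^+dt$, and
\[
\delta F\le\frac{2W}{M}+P\le2F+2\delta\cdot\OPT+P .
\]
Subtract $2F$, divide by $\epsilon$, and apply \eqref{eq:P}. \qed

\subsection{LAPS+R($\beta$) and its performance guarantee}
Fix $\beta\in(0,1)$. In a phase with $n\ge1$, put
\[
q=\lfloor\beta n\rfloor+1\le n,\qquad k=\lceil q/M\rceil .
\]
LAPS+R($\beta$) serves the $q$ newest active jobs using $kM$ copies in all, each with share $1/k$. Every served job receives $\lfloor M/q\rfloor$ copies if $k=1$, and one copy if $k>1$. The newest job also receives the copies left over. In the notation of \cite{XVLZ}, $q=zM+\alpha+1$ and $k=z+1$.

\begin{theorem}
\label{thm:laps}
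Under Assumption~\ref{ass:mean}, for every $\beta\in(0,1)$ and $\epsilon>0$, LAPS+R($\beta$) with speed $\delta=1+\beta+\epsilon$ satisfies
\[
F\le\frac{2(\delta+\Delta)}{\beta\epsilon}\,\OPT .
\]
\end{theorem}

Replacing $\epsilon$ by $1+\beta+2\epsilon$ recovers the guarantee of \cite{XVLZ} at speed $2+2\beta+2\epsilon$.

\subsection{Proof of Theorem~\ref{thm:laps}}
Let $\mu=\delta/k$ be the rate guaranteed to each served job. Here $n,q,k,\mu$ are functions of time, and we set $q=\mu=0$ when $n=0$. Let $v_j(t)=\mu(t)$ if job $j$ is served at time $t$, and $v_j(t)=0$ otherwise. Then $v_j\le h_j$. We use the pair weights
\[
\hat w_{ij}=\int_{a_i}^{c_i}v_j(t)\,dt\le p_j\quad(i\le j),\qquad \hat W=\sum_{i\le j}\hat w_{ij}.
\]

\subsubsection{An upper bound on $\hat W$}
As in Lemma~\ref{lem:upper}, the pairs with $c_j^*\le c_i$ contribute at most $MF$. If $c_i<c_j^*$, then $\hat w_{ij}$ accrues only within $[a_j,c_j^*]$, and only while $i$ is active. For fixed $j$, these weights together accrue at rate at most $\mu n\le\mu q/\beta\le\delta M/\beta$. Therefore
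\begin{equation}
\label{eq:lapsup}
\hat W\le MF+\frac{\delta M}{\beta}\OPT .
\end{equation}

\subsubsection{A lower bound on $\hat W$}
As $j$ ranges over the served jobs, the number of active jobs $i\le j$ takes the values $n,n-1,\dots,n-q+1$. Their average is $n-\frac{q-1}2\ge(1-\frac\beta2)n$, so
\[
\hat W\ge\Big(1-\frac\beta2\Big)\int_0^\infty\mu qn\,dt .
\]
When $n\ge1$, we have $q\ge(k-1)M$ and $n\le q/\beta$. Thus
\[
\mu qn\ge\delta Mn-M\mu n\ge\delta Mn-\frac M\beta\,\mu q .
\]
Since $\mu q=\sum_j v_j$ has integral at most $P$,
\begin{equation}
\label{eq:lapslow}
\hat W\ge\Big(1-\frac\beta2\Big)M\Big(\delta F-\frac P\beta\Big).
\end{equation}

Combining \eqref{eq:lapsup} and \eqref{eq:lapslow} gives
\[
\Big[\Big(1-\frac\beta2\Big)\delta-1\Big]F\le\frac{\delta\cdot\OPT+P}{\beta}.
\]
The bracket is at least $\epsilon/2$, because $(1-\frac\beta2)(1+\beta)\ge1$ and $1-\frac\beta2\ge\frac12$. The theorem follows from \eqref{eq:P}. \qed

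\section{Conclusions and Future Directions}
\label{sec:conclusion}
The guarantee for SRPT+R follows from two estimates of one sum. The upper estimate holds for every schedule, and the lower estimate counts pairs of a served and a waiting job. The peak speed $\Delta$ enters only through $P\le\Delta\cdot\OPT$. Like those of \cite{XVLZ}, our results concern mean service. Extending them to schedules driven by the random service processes themselves, and finding the best dependence on $\Delta$, are natural next questions.

\end{document}
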